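# Stochastic Deception with Delayed Information in Nash Equilibrium Seeking: A Sharp Latency Threshold for Games with Smooth Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who observes the random probe of a Nash equilibrium seeking (NES) opponent can move that opponent's steady state. The known guarantee for these dynamics needs quadratic costs and instantaneous measurements, is local, and lasts for an unquantified time. We treat $C^2$ costs and deceivers whose measurements all arrive with a latency $\tau$. Suppose a victim probes with amplitude $a$, using a bounded odd function, of Hermite rank $m$, of an Ornstein–Uhlenbeck process with time constant $\vartheta$. For comparable amplitudes with $a\to0$ and $\vartheta/a^2\to0$, we show that the critical latency is $(\vartheta/m)\log(1/a)$, up to a window of width $O(\vartheta)$. Below it, replaying the delayed probe with a small integrator gain brings the deceivers arbitrarily close to any attainable payoff. This holds from compact subsets of the region of attraction of the averaged dynamics. For all but countably many small $r$, accuracy $r$ lasts for a time $\exp((V(r)+o(1))a^2/\vartheta)$, where the quasipotential $V$ does not depend on the latency. Above the critical latency, an oblivious victim follows its true gradient in the limit, whatever bounded strategy the deceivers use.

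**Keywords:** Deception, Nash equilibrium seeking, stochastic averaging, delay

## 1. Introduction

### 1.1. Motivation

In model-free NES, each player adds a small probe to its action and correlates the probe with its measured cost to estimate a gradient (Frihauf et al., 2012; Liu and Krstic, 2011). The estimate can be biased when another player's action is correlated with the probe. Tang et al. (2024) turned this into a deception mechanism. The deceiver copies the victim's sinusoidal probe into its own action, and an integrator tunes the size of the copy until the deceiver's cost reaches a reference value.

Tang et al. (2025) carried the mechanism over to random probes. Their main theorem concerns quadratic games with a diagonally dominant pseudogradient, and deceivers who measure the probes exactly and instantly. It gives local exponential convergence over a horizon that tends to infinity, at an unspecified rate, as the probes become faster. They leave nonlinear payoffs open and single out the real-time measurement for further study. That requirement is serious. A delayed sinusoid determines its present value, whereas a fast random probe soon forgets its past, and the theorem needs fast probes.

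The closest later work is Tang et al. (2026), on discrete-time bandit learning in strongly monotone games. It shows that a signal merely correlated with the victim's exploration suffices for deception, and it proves mean-square bounds. The deceptive gain and the cross-covariance are fixed there, and the immunity statements concern one linear mechanism. Desynchronization is suggested as a defense and left for future work. We use the same correlation principle, and determine how fast the correlation may vanish before all bounded strategies fail.

Several other results are related. Teixeira et al. (2026) observe that an attack correlated with a periodic dither creates a bias of order $1/a$. Rušiti et al. (2019) compensate delays in a stochastic seeker's own loop. Guay et al. (2026) prove exponentially long residence times for periodic extremum seeking under small process noise.

### 1.2. Contributions

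Theorem 4 strengthens the main theorem of Tang et al. (2025), whose dynamics are a special case of ours with zero latency. We keep the Ornstein–Uhlenbeck probes, the attainable reference and the small integrator gain. We allow arbitrary $C^2$ costs, any compact set of initial states in the averaged region of attraction, and delayed measurements, with a probe signal that may be binary-valued. The unspecified horizon is replaced by a nonasymptotic probability bound. For comparable amplitudes and all but countably many small accuracies, we also find the exact exponential order of the time at which deception fails.

Theorem 5 shows that the permitted latency cannot be increased against oblivious victims. It covers every bounded strategy, including those of colluding deceivers who know the whole game. For one deceiver and one victim it also gives the smallest possible action swing, with the sharp constant, in the regime of Remark 12. Finally, Corollary 7 shows that if all players slowly decrease their gains and amplitudes, then with high probability deception converges exactly, for any fixed latency.

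Our averaging lemma is a finite-memory version of the perturbed test function method (Kushner, 1984). The exit-time argument follows the scheme of Freidlin and Wentzell (2012). See Guillin and Liptser (2003) for moderate deviations in averaging, and Lipshutz (2017) for exit times of delay equations. What we need in addition are estimates that remain uniform when the vector field and the ratio $\tau/\vartheta$ both diverge, and that hold for arbitrary strategies.

## 2. Preliminaries

We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors. The standard Gaussian measure, in any dimension, is $\mu$. A function $\varphi$ is *centered* if $\mu(\varphi)=0$.

The probes are driven by independent stationary Ornstein–Uhlenbeck processes
$$d\eta_i=-\vartheta_i^{-1}\eta_i\,dt+\sqrt{2/\vartheta_i}\,dW_i,\qquad t\in\mathbb R,$$
where $\vartheta_i=\vartheta\bar\vartheta_i$ with fixed $\bar\vartheta_i\in(0,1]$. Other variances can be absorbed into the probing functions. Let $(\mathcal F_t)$ be the filtration and $P_t$ the transition semigroup of $\eta$. Set $\kappa(t)=(\vartheta/t)^{1/2}e^{-t/(2\vartheta)}$ for $t>0$ and $\kappa(t)=0$ otherwise, so that $\int\kappa=\sqrt{2\pi}\,\vartheta$.

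Differentiating the Gaussian kernel gives $|\partial_iP_t\varphi|\le\|\varphi\|_\infty(e^{2t/\vartheta_i}-1)^{-1/2}$. Hence
$$|\partial_iP_t\varphi|\le\|\varphi\|_\infty\kappa(t),\qquad |P_t\varphi(z)|\le C\|\varphi\|_\infty\kappa(t)(1+|z|)\ \text{ for centered }\varphi. \tag{1}$$
The second bound follows by integrating $P_t\varphi(z)-P_t\varphi(z')$ against $\mu(dz')$.

We use three standard facts.

- **Gaussian concentration** (Adler and Taylor, 2007, Theorem 2.1.1). An almost surely finite supremum of a separable centered Gaussian family with variances at most $v$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2v)}$.
- **Chaining** (Vershynin, 2018, Section 8.1). Let $S$ be a continuous process on an interval of length $h$ that vanishes at the left end. If $\mathbb P(|S(t)-S(t')|>r)\le2e^{-r^2/(v|t-t'|)}$ for all $r,t,t'$, then $\mathbb P(\sup|S|>r)\le Ce^{-cr^2/(vh)}$.
- **Schilder's theorem** (Dembo and Zeitouni, 1998, Theorems 5.2.3 and 4.2.13). As $\nu\to0$, $\sqrt\nu\,W$ satisfies the large deviation principle in $C[0,T]$ with speed $1/\nu$ and rate $\mathcal E(w)=\frac12\int|\dot w|^2$. So does every exponentially equivalent family.

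The constants $C,c>0$ may change from line to line. Unless stated otherwise, they do not depend on the amplitudes, $\vartheta$, $\tau$, $r$, or the functions $g_j$ introduced below.

## 3. Problem Formulation

Player $i\in[N]$ chooses $x_i\in\mathbb R$ and measures its cost $J_i(x)$.

**Assumption 1.** Each $J_i:\mathbb R^N\to\mathbb R$ is $C^2$. Each probing function $f_i$ is bounded, Borel and odd, with $\gamma_i:=\mu(f_i^2)>0$.

Let $\mathcal D$ be the set of $n\ge1$ deceivers and $\mathcal O=[N]\setminus\mathcal D$ the set of *oblivious* players. The latter run the algorithm of Liu and Krstic (2011), with $a_i,k_i>0$:
$$x_i=u_i+a_if_i(\eta_i),\qquad \dot u_i=-\frac{k_i}{\gamma_ia_i}f_i(\eta_i)J_i(x). \tag{2}$$
Tang et al. (2025) print $\gamma_i$ in the numerator. The normalization (2) is the one that produces their averaged equation, and the two differ only by a renaming of $k_i$.

**Definition 1.** Let $\mathcal H_t$ be generated by $(\eta_{\mathcal O}(s))_{s\le t}$ and by the deceivers' private randomness, which is independent of $\eta_{\mathcal O}$ and includes their own probes. A *$\tau$-admissible strategy* is a process $x_{\mathcal D}(t)$ that is progressively measurable with respect to $(\mathcal H_{t-\tau})$.

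Such a strategy may use the model, the initial state, and all probes, actions and costs up to time $t-\tau$. The best prediction of $f_j(\eta_j(t))$ from the history of $\eta_j$ up to that time is $p_j(\eta_j(t-\tau))$, where $p_j=P_\tau f_j$.

Let $\hat f_{j,l}$ be the coefficients of $f_j$ in the orthonormal Hermite basis, and let $m_j=\min\{l:\hat f_{j,l}\ne0\}\ge1$ be its *Hermite rank*. Define the *predictability* and the *critical latency* of player $j$ by
$$\lambda_j=\frac{\mu(|p_j|)}{\gamma_ja_j},\qquad \tau_j^*=\frac{\vartheta_j}{m_j}\log\frac1{a_j}.$$

**Lemma 2.** For all $\tau\ge0$,
$$c\,e^{m_j(\tau_j^*-\tau)/\vartheta_j}\le\lambda_j\le C\,e^{m_j(\tau_j^*-\tau)/\vartheta_j},\qquad \mu(f_jp_j)\ge c\,\mu(|p_j|).$$

*Proof.* The operator $P_\tau$ multiplies the $l$-th Hermite coefficient by $e^{-l\tau/\vartheta_j}$. Therefore
$$\hat f_{j,m_j}^{\,2}e^{-m_j\tau/\vartheta_j}\le\mu(f_jp_j)\le\|f_j\|_\infty\,\mu(|p_j|),\qquad \mu(|p_j|)\le\mu(p_j^2)^{1/2}\le\sqrt{\gamma_j}\,e^{-m_j\tau/\vartheta_j}.$$
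Both claims follow. ∎

Deceiver $d$ targets a nonempty set $\mathcal D_d\subset[N]\setminus\{d\}$. The set of victims is $\mathcal V=\bigcup_d\mathcal D_d$, and $\mathcal K_j=\{d:j\in\mathcal D_d\}$. A deceiver of $j$ receives the signal $g_j(\eta_j(t-\tau))$.

**Assumption 2.** For $j\in\mathcal V$, the function $g_j$ is Borel, $|g_j|\le1$, and $\mu(g_jp_j)\ge c_0\,\mu(|p_j|)$ for a fixed $c_0>0$.

The choice $g_j=f_j/\|f_j\|_\infty$ qualifies by Lemma 2, and so does the binary signal $g_j=\operatorname{sgn}p_j$. Put
$$\beta_j=\frac{\gamma_ja_j}{\mu(g_jp_j)}\in\Big[\frac1{\lambda_j},\frac1{c_0\lambda_j}\Big].$$
With $\varepsilon,\varepsilon_d>0$, the deceptive dynamics are
$$
\begin{aligned}
x_i(t)&=u_i(t)+a_if_i(\eta_i(t)), && i\in\mathcal O,\\
x_d(t)&=u_d(t-\tau)+a_df_d(\eta_d(t))+\delta_d(t-\tau)\sum_{j\in\mathcal D_d}\beta_jg_j(\eta_j(t-\tau)), && d\in\mathcal D,\\
\dot u_i&=-\frac{k_i}{\gamma_ia_i}f_i(\eta_i)J_i(x),\qquad \dot\delta_d=\varepsilon\varepsilon_d\big(J_d(x)-J_d^{\rm ref}\big), && i\in[N],\ d\in\mathcal D.
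\end{aligned}\tag{3}
$$
The state is $\zeta=(u,\delta)$, with $\zeta(t)=\zeta_0$ for $t\le0$. The deceivers' actions use even their own costs only after the delay, so their strategy is $\tau$-admissible. For $\tau=0$ and $g_j=f_j/\|f_j\|_\infty$ we have $\beta_jg_j=a_jf_j$, and (3) is the system of Tang et al. (2025).

The small parameters are
$$a=\min_ia_i,\qquad \beta=\max\Big\{\max_ia_i,\ \max_{j\in\mathcal V}\beta_j\Big\},\qquad \nu=\vartheta/a^2 .$$
The amplitudes are *comparable* if $a_i=a\bar a_i$ with fixed $\bar a_i$. The limiting vector field $F=(F^u,F^\delta)$ is
$$F^u_i(\zeta)=-k_i\Big(\nabla_iJ_i(u)+\sum_{d\in\mathcal K_i}\delta_d\nabla_dJ_i(u)\Big),\qquad F^\delta_d(\zeta)=\varepsilon\varepsilon_d\big(J_d(u)-J_d^{\rm ref}\big).$$
The next definition is a local form of the one in Tang et al. (2024). For quadratic costs it agrees with that of Tang et al. (2025).

**Definition 3.** The vector $J^{\rm ref}$ is *attainable* if $F$ has a zero $\zeta^*=(u^*,\delta^*)$ such that:

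1. $D_uF^u(\zeta^*)$ is Hurwitz, so that $F^u=0$ defines $u=\upsilon(\delta)$ near $\zeta^*$;
2. the Jacobian of $\delta\mapsto(\varepsilon_dJ_d(\upsilon(\delta)))_{d\in\mathcal D}$ at $\delta^*$ is Hurwitz.

Let $H=DF(\zeta^*)$. As $\varepsilon\to0$, $N$ eigenvalues of $H$ converge to those of the first matrix. The other $n$, divided by $\varepsilon$, converge to those of the second (Kokotović et al., 1986, Chapter 2). Thus $H$ is Hurwitz for all $\varepsilon$ in some interval $(0,\varepsilon^*)$.

For comparable amplitudes, let $G(\zeta)\in\mathbb R^{(N+n)\times N}$ have as its only nonzero entries
$$[G(\zeta)]_{ii}=-\frac{k_i\sigma_i}{\gamma_i\bar a_i}J_i(u),\qquad \sigma_i^2=2\bar\vartheta_i\sum_{l\ge1}\frac{\hat f_{i,l}^{\,2}}{l},\qquad i\in[N].$$
Let $X_y^w$ solve $\dot X=F(X)+G(X)\dot w$ with $X(0)=y$. Define the *quasipotential*
$$V(r)=\inf\{\mathcal E(w):\ |X^w_{\zeta^*}(t)-\zeta^*|\ge r\text{ for some }t\}\in[0,\infty].$$
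It is nondecreasing, and it involves neither $\tau$ nor the $g_j$. Our main result is the following.

**Theorem 4.** Consider (3) under Assumptions 1 and 2, with $J^{\rm ref}$ attainable and $\varepsilon\in(0,\varepsilon^*)$. Let $\mathcal Z$ be a compact subset of the region of attraction of $\zeta^*$ for $\dot\zeta=F(\zeta)$. There are $\beta_0,r_0,C_0,M,C,c>0$ such that, whenever $\beta\le\beta_0$, there is a point $\zeta^\circ=(u^\circ,\delta^\circ)$ with the following properties.

1. $|\zeta^\circ-\zeta^*|\le C\beta$, and $|J_d(u^\circ)-J_d^{\rm ref}|\le C\beta$ for $d\in\mathcal D$.

2. For $\zeta_0\in\mathcal Z$ and $r\in(0,r_0]$, the time
$$\mathcal T_r=\inf\{t\ge0:\ |\zeta(t)-\zeta^\circ|\ge C_0|\zeta_0-\zeta^\circ|e^{-Mt}+r\}$$
satisfies, for all $\vartheta>0$ and $T\ge0$,
$$\mathbb P(\mathcal T_r\le T)\le C(1+T)\,e^{-cr^2/\nu}. \tag{4}$$

3. Fix such $\zeta_0$ and $r$. Along any sequence of parameters with comparable amplitudes, $\beta\to0$ and $\nu\to0$,
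$$\mathbb P\big(\mathcal T_r\le e^{A/\nu}\big)\to\begin{cases}0,&A<V(r-),\\ 1,&A>V(r+).\end{cases} \tag{5}$$
Hence $\nu\log\mathcal T_r\to V(r)$ in probability for all but countably many $r\in(0,r_0]$. If $J_i(u^*)\neq0$ for some $i$, then as $r\to0$,
$$V(r)=\frac{(1+o(1))\,r^2}{2\lambda_{\max}(\Sigma)},\qquad\text{where } H\Sigma+\Sigma H^\top+G(\zeta^*)G(\zeta^*)^\top=0. \tag{6}$$

When the amplitudes tend to zero, Lemma 2 shows that $\beta\to0$ exactly when $(\tau_j^*-\tau)/\vartheta\to\infty$ for every victim. The latency may therefore span a diverging number of correlation times. The second theorem limits what any other strategy can do.

**Theorem 5.** Let Assumption 1 hold, let the amplitudes be comparable with $a\le1$, and let the oblivious players run (2). Fix $i\in\mathcal O$ and a compact subset of $\mathbb R^N$, on which the constants below may depend. Let $U\times\mathcal X$ lie in this set, where $U\subset\mathbb R^{\mathcal O}$ is a closed ball and $\mathcal X=\{y\in\mathbb R^{\mathcal D}:|y-y_0|_\infty\le b\}$. Put
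$$\omega=\max_{(v,y)\in U\times\mathcal X}|J_i(v,y)-J_i(v,y_0)|.$$
For any $\tau\ge0$, any $\tau$-admissible strategy and any $t_0\ge\tau$, let $\Omega_0$ be the event that $(u_{\mathcal O},x_{\mathcal D})\in U\times\mathcal X$ throughout $[t_0-\tau,t_0+1]$.

1. Let $r\in(0,1]$. On $\Omega_0$, outside an event of probability at most $Ce^{-cr^2/\nu}$, all $t\in[t_0,t_0+1]$ satisfy
$$\Big|u_i(t)-u_i(t_0)+k_i\int_{t_0}^t\nabla_iJ_i(u_{\mathcal O},x_{\mathcal D})\,ds\Big|\le k_i\lambda_i\omega+Cb\,e^{-\tau/(2\vartheta)}+Ca+r. \tag{7}$$

2. If $a,\nu\to0$ and $(\tau-\tau_i^*)/\vartheta\to\infty$, then for $r=\nu^{1/4}$ the right side of (7) and the exceptional probability both tend to zero.

3. Suppose that $a,\nu\to0$, that $U\times\mathcal X$ shrinks to a point $x^*$ with $\nabla_iJ_i(x^*)\ne0$, and that $\liminf\mathbb P(\Omega_0)>0$. Then
$$\liminf\ \lambda_ib\ \ge\ \frac{|\nabla_iJ_i(x^*)|}{\sum_{d\in\mathcal D}|\nabla_dJ_i(x^*)|}\in(0,\infty]. \tag{8}$$

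Together the theorems give a necessary and sufficient condition.

**Corollary 6.** In the setting of Theorem 4, suppose that every victim $j$ is oblivious and has $\nabla_jJ_j(u^*)\ne0$. Take comparable amplitudes with $a,\nu\to0$, and let $u_{\mathcal O}(0)=u^*_{\mathcal O}$. There are $\tau$-admissible strategies with $\sup_{0\le t\le\tau+1}|x(t)-u^*|\to0$ in probability if and only if
$$(\tau_j^*-\tau)/\vartheta\to\infty\qquad\text{for every }j\in\mathcal V .$$

By (5) and (6), constant parameters give only a finite lifetime at small accuracies, unless every cost vanishes at $u^*$. Diminishing gains remove this limit.

**Corollary 7.** In the setting of Theorem 4, fix any $\vartheta>0$ and $\tau\ge0$, and set $\alpha_\ell=1/(\ell+\ell_0)$. Run (3) in consecutive stages $\ell=0,1,\dots$ of length $\alpha_\ell^{-5}$. In stage $\ell$, use $a_i=\bar a_i\alpha_\ell$ and multiply $\varepsilon$ and every $k_i$ by $\alpha_\ell^5$. For large $\ell_0$ and $\zeta_0\in\mathcal Z$, with probability at least $1-Ce^{-c\ell_0}$,
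$$\zeta(t)\to\zeta^*,\qquad x(t)\to u^*,\qquad J_d(x(t))\to J_d^{\rm ref}\quad(d\in\mathcal D).$$
Here the constants may depend on $\vartheta$ and $\tau$.

## 4. Analysis of the Delayed Dynamics and Proofs of the Main Results

### 4.1. An averaging estimate

The bound in the following lemma does not depend on $\tau$.

**Lemma 8.** Let $\vartheta\le h\le1$ and $I=[t_0,t_0+h]$. Let $Y$ be adapted with $L$-Lipschitz paths. Let $\varphi_s(y,z)$ be jointly measurable, $C^1$ in $y$ and centered in $z$, with $|\varphi_s|\le B$ and $|\nabla_y\varphi_s|\le B'$. Consider either of two cases.

(a) $\varphi_s$ is deterministic, and $R(t)=\int_{t_0}^t\varphi_s(Y(s),\eta(s))\,ds$.

(b) $\varphi_s$ is progressively measurable for $(\mathcal F_{s-\tau})$, and
$$R(t)=\int_{t_0}^t\big[\varphi_s(Y(s),\eta(s))-P_\tau\varphi_s(Y(s-\tau),\eta(s-\tau))\big]\,ds .$$

Then for all $r>0$,
$$\mathbb P\Big(\sup_I|R|>r+CB'L\vartheta\Big)\le C\exp\Big(-\frac{cr^2}{B^2\vartheta h}\Big)+Ce^{-c/\vartheta}.$$
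The same holds with $(\eta_{\mathcal O},\mathcal H)$ in place of $(\eta,\mathcal F)$.

*Proof.* We may assume that $\varphi$ is scalar. Put $s_0=t_0$ in case (a) and $s_0=s-\tau$ in case (b), so that $\varphi_s$ is known at time $s_0$. For $v<s$, the function $P_{s-v}\varphi_s$ is smooth in $(v,z)$ and solves the backward Kolmogorov equation. Itô's formula on $[s_0,s)$ gives
$$\varphi_s(Y(s),\eta(s))-P_{s-s_0}\varphi_s(Y(s_0),\eta(s_0))=D_s+S_s, \tag{9}$$
where
$$
\begin{aligned}
D_s&=\int_{s_0}^sP_{s-v}\nabla_y\varphi_s(Y(v),\eta(v))\cdot\dot Y(v)\,dv,\\
S_s&=\sum_i\sqrt{2/\vartheta_i}\int_{s_0}^s\partial_{z_i}P_{s-v}\varphi_s(Y(v),\eta(v))\,dW_i(v).
\end{aligned}
$$
The limit $v\uparrow s$ needs no continuity in $z$. For fixed $y$, the bounded martingale $P_{s-v}\varphi_s(y,\eta(v))=\mathbb E[\varphi_s(y,\eta(s))\mid\mathcal F_v]$ converges to $\varphi_s(y,\eta(s))$, and these functions are equi-Lipschitz in $y$.

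*The drift.* Since $\nabla_y\varphi_s$ is centered, (1) gives
$$\int_I|D_s|\,ds\le CB'L\vartheta\int\rho(v)(1+|\eta(v)|)\,dv,\qquad \rho(v)=\frac1{\sqrt{2\pi}\,\vartheta}\int_{t_0}^{t_0+1}\kappa(s-v)\,ds .$$
Here $\rho$ is a probability density bounded by $1$. The variable $\int\rho|\eta_i|$ has mean at most $1$. It is the supremum, over functions $|\psi|\le1$, of the Gaussian variables $\int\rho\psi\eta_i$, whose variances are at most
$$\iint\rho(v)\rho(v')e^{-|v-v'|/\vartheta}\,dv\,dv'\le2\vartheta .$$
By Gaussian concentration, $\int_I|D_s|\,ds\le CB'L\vartheta$ outside an event of probability $Ce^{-c/\vartheta}$.

*The martingale.* By Itô's formula, the stochastic integrals defining $S_s$ are bounded by $2B+B'L(1+\tau)$. They are thus bounded in $L^2$, and the stochastic Fubini theorem applies. For $t<t'$ in $I$, it gives $\int_t^{t'}S_s\,ds=\int\Gamma(v)\cdot dW(v)$, where by (1)
$$|\Gamma(v)|\le CB\vartheta^{-1/2}\int_t^{t'}\kappa(s-v)\,ds .$$
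Young's convolution inequality yields $\int|\Gamma|^2\le CB^2\vartheta|t-t'|$. The exponential martingale inequality and chaining then give
$$\mathbb P\Big(\sup_{t\in I}\Big|\int_{t_0}^tS_s\,ds\Big|>\frac r2\Big)\le Ce^{-cr^2/(B^2\vartheta h)}.$$

This proves (b). In case (a) we must also integrate the second term on the left of (9). By (1), its integral is at most $CB\vartheta(1+|\eta(t_0)|)$ in absolute value. This exceeds $r/2$ with probability at most $Ce^{-cr^2/(B\vartheta)^2}$, which suffices because $\vartheta\le h$. ∎

### 4.2. The averaged system

Put $Y(t)=(u_{\mathcal O}(t),u_{\mathcal D}(t-\tau),\delta(t-\tau))$, with coordinates ordered as in $\zeta$. Then (3) takes the form
$$\dot\zeta(t)=\Phi(Y(t),\eta(t),\eta(t-\tau)).$$
Define
$$\bar\Phi(y,z')=\int\Phi(y,z,z')\,\mu(dz),\qquad F^\circ(y)=\mathbb E\,\Phi(y,\eta(0),\eta(-\tau)).$$

Fix a closed cube $\mathcal Q$ containing the unit neighborhoods of $\zeta^*$ and of the forward $F$-orbits of $\mathcal Z$. Multiply $\Phi,\bar\Phi,F^\circ,F$ and $G$ by a smooth compactly supported function of $y$ that equals $1$ on $\mathcal Q$, keeping the same names. The truncated and original solutions agree until $\zeta$ leaves $\mathcal Q$, since $Y$ stays in the cube until then.

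From now on $\beta\le1$. Then $|\Phi|+|\nabla_y\Phi|\le C/a$, so $\zeta$ and $Y$ exist for all time and are $(C/a)$-Lipschitz.

**Lemma 9.** We have $\tau\le C\vartheta/a$, $|\nabla_y\bar\Phi|+|DF^\circ|\le C$ and $|F^\circ-F|\le C\beta$. Moreover, $\sup|DF^\circ-DF|\to0$ as $\beta\to0$, uniformly in the other parameters.

*Proof.* For a victim $j$, the inequality $\beta_j\le1$ gives $\gamma_ja_j\le\mu(|p_j|)\le\sqrt{\gamma_j}\,e^{-\tau/\vartheta}$. Hence $\tau/\vartheta\le e^{\tau/\vartheta}\le C/a$.

For fixed $(z,z')$, the action $x$ is an affine function of $y=(u,\delta)$. On the support of the cutoff it is within $C\beta$ of the map $y\mapsto u$ in $C^1$. This settles the claims for the $\delta$-components.

For the $u_i$-component we omit the cutoff factor. The vector $x'=x-a_if_i(z_i)e_i$ does not depend on $z_i$, and
$$\frac{f_i(z_i)}{a_i}J_i(x)=f_i(z_i)^2\int_0^1\nabla_iJ_i(x'+sa_if_i(z_i)e_i)\,ds+\frac{f_i(z_i)}{a_i}J_i(x').$$
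The last term is centered in $z$, which proves the bound on $\nabla_y\bar\Phi$.

Now take $(z,z')=(\eta(0),\eta(-\tau))$. Conditioning on $(z',z_{-i})$ replaces $f_i(z_i)$ in the last term by $p_i(z_i')$. Put $v_i=\sum_{d\in\mathcal K_i}\delta_de_d$ and $x''=x'-\beta_ig_i(z_i')v_i$, with $x''=x'$ if $i\notin\mathcal V$. Then $x''$ is independent of $z_i'$, so $\mathbb E[p_i(z_i')J_i(x'')]=0$. The $u_i$-component of $F^\circ$ is therefore
$$-\frac{k_i}{\gamma_i}\,\mathbb E\int_0^1\Big[f_i^2\,\nabla_iJ_i(x'+sa_if_ie_i)+\frac{\beta_i}{a_i}\,p_ig_i\;v_i^\top\nabla J_i(x''+s\beta_ig_iv_i)\Big]ds .$$
Here $f_i$ is evaluated at $z_i$, and $p_i,g_i$ at $z_i'$. The second summand is absent if $i\notin\mathcal V$.

The weights $f_i^2$ and $\beta_ip_ig_i/a_i$ both have mean $\gamma_i$. Their absolute values have bounded means by Assumption 2. The gradients are evaluated at affine functions of $y$ that are within $C\beta$ of $u$ in $C^1$. The remaining claims follow because the Hessian of $J_i$ is bounded and uniformly continuous on compact sets. ∎

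**Lemma 10.** Let $\Theta=\Phi-\varphi$, where $\varphi(y,z)$ is deterministic, bounded, centered in $z$ and $C^1$ in $y$, with $|\nabla_y\varphi|\le C/a$. For $t_0\ge0$, $\vartheta\le h\le1$ and $r>0$,
$$\sup_{t\in[t_0,t_0+h]}\Big|\int_{t_0}^t\big[\Theta(Y(s),\eta(s),\eta(s-\tau))-F^\circ(\zeta(s))\big]ds\Big|\le r+C\nu$$
outside an event of probability at most $C\exp\big(-cr^2/(\|\Theta\|_\infty^2\vartheta h)\big)+Ce^{-c/\vartheta}$.

*Proof.* Let $\Psi(y,z')=\mathbb E[\Theta(y,\eta(0),z')\mid\eta(-\tau)=z']$. Its $\mu$-mean is $F^\circ(y)$. Write $Y_-$ and $\eta_-$ for the values at time $s-\tau$. The integrand is the sum of
$$
\begin{aligned}
&\text{(i) }\ \Theta(Y,\eta,\eta_-)-\bar\Phi(Y,\eta_-)-(\Psi-\bar\Phi)(Y_-,\eta_-), &&\text{(ii) }\ \Psi(Y_-,\eta_-)-F^\circ(Y_-),\\
&\text{(iii) }\ \bar\Phi(Y,\eta_-)-\bar\Phi(Y_-,\eta_-), &&\text{(iv) }\ F^\circ(Y_-)-F^\circ(\zeta).
\end{aligned}
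$$
Lemma 8(b) applies to (i), with $\varphi_s(y,z)=\Theta(y,z,\eta_-)-\bar\Phi(y,\eta_-)$. Lemma 8(a) applies to (ii) on the shifted interval. In both cases $B\le2\|\Theta\|_\infty$ and $B'L\vartheta\le C\nu$. By Lemma 9, (iii) and (iv) are bounded by $C\tau/a\le C\nu$. ∎

### 4.3. Proof of items 1 and 2 of Theorem 4

Let $H^\top Q+QH=-I$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm defined by $Q$. Choose $R_0,M>0$ such that the ball $\mathcal B=\{\|y-\zeta^*\|\le2R_0\}$ lies in $\mathcal Q$ and $\langle v,DF(y)v\rangle\le-2M\|v\|^2$ on $\mathcal B$. By Lemma 9, for small $\beta_0$ we have $\langle v,DF^\circ(y)v\rangle\le-M\|v\|^2$ on $\mathcal B$.

Since $|F^\circ(\zeta^*)|\le C\beta$, the field $F^\circ$ points inward on a sphere of radius $O(\beta)$ about $\zeta^*$. It has a zero $\zeta^\circ$ inside that sphere, which proves item 1. The flow of $F^\circ$ contracts $\{\|y-\zeta^\circ\|\le R_0\}$ towards $\zeta^\circ$ at rate $M$.

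Choose an integer $T_0$ at which the flow of $F$ has carried $\mathcal Z$ into $\{\|y-\zeta^*\|\le R_0/2\}$. Let $r'=c_1r$, where $c_1$ is a small constant. The bound (4) is trivial, after enlarging $C$, unless $\nu/r^2$ is small. We may therefore assume that $\vartheta\le1$ and $C\nu\le r'/2$.

Apply Lemma 10 with $\Theta=\Phi$ and $h=1$, noting that $1/\vartheta\ge r^2/\nu$. Outside an event of probability $C(1+T)e^{-cr^2/\nu}$,
$$\Big|\zeta(t)-\zeta(\ell)-\int_\ell^tF^\circ(\zeta)\,ds\Big|\le r'\qquad\text{for } t\in[\ell,\ell+1] \tag{10}$$
and all integers $0\le\ell\le T+T_0$.

By Gronwall's inequality, on $[0,T_0]$ the path $\zeta$ stays within $C(\beta+r')$ of the $F$-orbit of $\zeta_0$, and $|\zeta(t)-\zeta^\circ|\le C(|\zeta_0-\zeta^\circ|+r')$. For small $\beta_0$ and $r_0$, it thus stays in $\mathcal Q$ and $\|\zeta(T_0)-\zeta^\circ\|\le R_0$.

Whenever $\|\zeta(\ell)-\zeta^\circ\|\le R_0$, comparison with the flow of $F^\circ$ gives
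$$\|\zeta(\ell+s)-\zeta^\circ\|\le e^{-Ms}\|\zeta(\ell)-\zeta^\circ\|+Cr',\qquad 0\le s\le1. \tag{11}$$
If $Cr'\le(1-e^{-M})R_0$, this can be iterated, and $\zeta$ remains in $\mathcal Q$. Summing the geometric series gives
$$|\zeta(t)-\zeta^\circ|\le C_0|\zeta_0-\zeta^\circ|e^{-Mt}+Cr'\qquad\text{on }[0,T],$$
with constants independent of $c_1$. Choosing $c_1$ so that $Cr'<r$ proves (4). ∎

### 4.4. Proof of item 3 of Theorem 4

Shrink $r_0$ so that the Euclidean ball of radius $3r_0$ about $\zeta^*$ lies in $\mathcal B$. Statements in this subsection hold for all sufficiently late terms of the parameter sequence. Since $\vartheta/\nu=a^2\to0$, terms of size $e^{-c/\vartheta}$ are smaller than $e^{-A/\nu}$ for every fixed $A$.

*The effective noise.* For fixed $T$ and $s\in[0,T]$, put
$$[\Xi_t(s)]_i=\frac1{a\sigma_i}\int_t^{t+s}f_i(\eta_i(v))\,dv .$$
The law of $\Xi_t$ does not depend on $t$. The function $\psi_i=\vartheta_i^{-1}\int_0^\infty P_tf_i\,dt$ solves $\psi_i''-z\psi_i'=-f_i$ almost everywhere. Its derivative is bounded by (1), and hence locally Lipschitz. Also $\mu(\psi_i'^2)=\sum_l\hat f_{i,l}^{\,2}/l$. Itô's formula gives
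$$[\Xi_0]_i=\sqrt\nu\,\mathcal M_i+O\Big(\frac\vartheta a\sup_{[0,T]}|\eta|\Big),\qquad \mathcal M_i(s)=\mu(\psi_i'^2)^{-1/2}\int_0^s\psi_i'(\eta_i)\,dW_i .$$

For fixed $\varrho>0$, a union bound over intervals of length $\vartheta$ shows that the remainder exceeds $\varrho$ with probability at most $C\vartheta^{-1}e^{-c/(\nu\vartheta)}$. By Lemma 8(a), $\sup_{s\le T}|\langle\mathcal M_i\rangle_s-s|$ exceeds any fixed positive number with probability at most $Ce^{-c/\vartheta}$.

The $\mathcal M_i$ are independent, so they are time changes of independent Brownian motions $\tilde W_i$. The oscillation of $\sqrt\nu\,\tilde W$ over time differences at most $h$ exceeds $\varrho$ with probability at most $Ch^{-1}e^{-c\varrho^2/(\nu h)}$. As $h$ is arbitrary, $\Xi_0$ is exponentially equivalent to $\sqrt\nu\,\tilde W$. With $\mathcal W_A=\{w:w(0)=0,\ \mathcal E(w)\le A\}$, Schilder's theorem gives
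$$\limsup\nu\log\mathbb P\big(\operatorname{dist}(\Xi_t,\mathcal W_A)\ge\varrho\big)\le-A,\qquad \liminf\nu\log\mathbb P\big(\|\Xi_t-w\|_\infty<\varrho\big)\ge-\mathcal E(w). \tag{12}$$

**Lemma 11.** Given $A,T,\varrho>0$, there is $\varrho'>0$ with the following property. For each $t\ge3$, outside an event of probability $e^{-2A/\nu}$, every $w\in\mathcal W_A$ with $\|\Xi_t-w\|_\infty\le\varrho'$ satisfies
$$\sup_{s\le T}|\zeta(t+s)-X^w_{\zeta(t)}(s)|\le\varrho .$$

*Proof.* Constants here may depend on $A$ and $T$. We choose small numbers $r',\alpha,h,\varrho'$, in that order. Write $\xi(z)=(f_i(z_i)/(a\sigma_i))_{i\in[N]}$. Each of the next three estimates fails with probability at most $e^{-3A/\nu}$.

First, $\Theta=\Phi-G(y)\xi(z)$ satisfies $\|\Theta\|_\infty\le C\beta/a$, because $|x-u|\le C\beta$. By Lemmas 9 and 10, the integrals of $\Theta-F(\zeta)$ over $[t,t+s]$, for $s\le T$, are at most $r'$ in norm. The relevant exponent is $cr'^2/(\beta^2\nu)$, which suffices since $\beta\to0$.

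Second, let $\tilde Y(s)=h^{-1}\int_{s-h}^sY$. This process is adapted and $(C/a)$-Lipschitz. Let $\chi$ be a smooth bump function equal to $1$ on the unit ball. Apply Lemma 8(a) to the pair $(Y,\tilde Y)$ and the function
$$\chi\big((y-\tilde y)/\alpha\big)\,\big(G(y)-G(\tilde y)\big)\,\xi(z),$$
for which $B\le C\alpha/a$ and $B'\le C/a$. Its integrals are at most $r'$ in norm. The exponent is $cr'^2/(\alpha^2\nu)$, which suffices for small $\alpha$, whatever $h$ is.

Third, apply Lemma 10 with $\Theta=\Phi$ on windows of length $h$ covering $[t-2,t+T]$. For small $h$ it gives $|Y(s)-Y(s')|\le\alpha$ whenever $s,s'\in[t-1,t+T]$ and $|s-s'|\le h$. The exponent is $c\alpha^2/(h\nu)$.

When all three estimates hold, we have $|Y-\tilde Y|\le\alpha$ and $|d\tilde Y/ds|\le\alpha/h$ on $[t,t+T]$. Also $|Y-\zeta|\le C\nu\le\alpha$. Thus
$$\zeta(t+s)=\zeta(t)+\int_0^sF(\zeta(t+v))\,dv+\int_0^sG(\tilde Y(t+v))\,d\Xi_t(v)+O(r').$$
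By integration by parts, replacing $\Xi_t$ with $w$ costs $O((1+\alpha/h)\varrho')$. Replacing $\tilde Y$ with $\zeta$ then costs $O(\alpha)$, since $\int|\dot w|\le\sqrt{2AT}$. Gronwall's inequality bounds the distance to $X^w_{\zeta(t)}$ by $C(r'+\alpha+(1+\alpha/h)\varrho')$, which our choices make at most $\varrho$. ∎

Given $\varrho\in(0,r/5)$, we may assume $|\zeta^\circ-\zeta^*|\le\varrho$. Choose an integer $T_1\ge3$ with $C_0|\zeta_0-\zeta^\circ|e^{-MT_1}\le\varrho$. Then
$$|\zeta(t)-\zeta^*|\le r+2\varrho\ \text{ for }T_1\le t\le\mathcal T_r,\qquad |\zeta(\mathcal T_r)-\zeta^*|\ge r-\varrho\ \text{ if }\mathcal T_r<\infty. \tag{13}$$
By Section 4.3, $\zeta$ stays in $\mathcal Q$ on $[0,T_1]$ with probability tending to one. On that event, (13) shows that the truncation does not change $\mathcal T_r$.

*Lower bound.* For $A\le0$ the claim follows from (4). Let $0<A<A'<V(r-)$, and choose $\varrho$ with $V(r-4\varrho)>A'$. Two controlled paths with the same $w\in\mathcal W_{A'}$ that remain in $\mathcal B$ satisfy
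$$\|X(s)-X'(s)\|\le\|X(0)-X'(0)\|\exp\big(-Ms+C\sqrt{A's}\big).$$
Choose an integer $T$ such that this forces $|X(s)-X'(s)|\le\varrho$ for $s\ge T-1$. Take $\varrho'$ from Lemma 11 for $(A',T,\varrho)$.

Suppose that $\mathcal T_r\in[\ell+T-1,\ell+T]$ for an integer $\ell\ge T_1$. Suppose also that the conclusion of Lemma 11 holds at $t=\ell$, and that $\Xi_\ell$ is within $\varrho'$ of some $w\in\mathcal W_{A'}$. By (13), $X^w_{\zeta(\ell)}$ remains in $\mathcal B$ until time $\mathcal T_r-\ell$. The path $X^w_{\zeta^*}$ remains within $r-4\varrho$ of $\zeta^*$. Hence $|\zeta(\mathcal T_r)-\zeta^*|\le r-2\varrho$, contradicting (13).

By (12), each such interval therefore contains $\mathcal T_r$ with probability at most $e^{-(A'-o(1))/\nu}$, uniformly in $\ell$. Summing over $\ell\le e^{A/\nu}$, and using (4) on $[0,T_1+T]$, proves the first case of (5).

*Upper bound.* Let $V(r+)<A'<A$, and choose $\varrho$ with $V(r+5\varrho)<A'$. Some control of energy below $A'$ takes $\zeta^*$ to distance $r+5\varrho$. Stop it at the first such time, and precede it by a long interval of zero control. By contraction and continuous dependence, this gives $T$ and $w$ with $\mathcal E(w)<A'$ such that
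$$|X_y^w(T)-\zeta^*|\ge r+4\varrho\qquad\text{whenever }|y-\zeta^*|\le2r .$$

Take $\varrho'$ from Lemma 11 for $(A,T,\varrho)$. Consider the times $t_\ell=T_1+\ell(T+1)$ with $t_\ell+T\le e^{A/\nu}$, and the events $E_\ell=\{\|\Xi_{t_\ell}-w\|_\infty<\varrho'\}$. There are $K\ge ce^{A/\nu}$ of them. By (12), they have a common probability $p\ge e^{-A'/\nu}$.

On centered functions, $P_t$ has $L^2(\mu)$-norm at most $e^{-t/\vartheta}$. With the Markov property this gives
$$|\operatorname{Cov}(1_{E_\ell},1_{E_{\ell'}})|\le p\,e^{-|\ell-\ell'|/\vartheta}.$$
By Chebyshev's inequality, the probability that no $E_\ell$ occurs is at most $C/(Kp)\to0$. The conclusion of Lemma 11 holds at every $t_\ell$ with probability tending to one. If it does and $E_\ell$ occurs, then $\mathcal T_r>t_\ell+T$ would give $|\zeta(t_\ell+T)-\zeta^*|\ge r+3\varrho$, contradicting (13). This proves the second case of (5).

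*Small radii.* If some $J_i(u^*)\ne0$, then $G(\zeta^*)\ne0$ and $\Sigma\ne0$. Let $Z(t)=\int_0^te^{H(t-s)}G(\zeta^*)\dot w(s)\,ds$. Since $\Sigma$ is the controllability Gramian, the supremum of $|Z(t)|^2$ over all $t$ and all $w$ with $\mathcal E(w)\le A$ equals $2A\lambda_{\max}(\Sigma)$. Until $X^w_{\zeta^*}$ reaches distance $r$, variation of constants gives
$$|X^w_{\zeta^*}(t)-\zeta^*-Z(t)|\le o(r)+Cr\sqrt{\mathcal E(w)},$$
uniformly in $t$. For energies $O(r^2)$ this error is $o(r)$, which gives both inequalities in (6). ∎

### 4.5. Proof of Theorem 5

As in Section 4.3, we may assume that $\nu/r^2$ is small. Define
$$\Theta(v,y,z)=-\frac{k_i}{\gamma_ia_i}f_i(z_i)\,J_i\big(v+(a_jf_j(z_j))_{j\in\mathcal O},\,y\big),$$
cut off smoothly for large $v$. On $\Omega_0$ we have $\dot u_i=\Theta(u_{\mathcal O},x_{\mathcal D},\eta_{\mathcal O})$ during $[t_0,t_0+1]$. On $U\times\mathcal X$, the $\mu$-mean of $\Theta$ is
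$$\bar\Theta(v,y)=-k_i\nabla_iJ_i(v,y)+O(a).$$
Put $\varphi=\Theta-\bar\Theta$ and $\psi(v,y,z)=\varphi(v,y,z)-\varphi(v,y_0,z)$.

Since $J_i$ is $C^2$, the gradient in $v$ of $J_i(v,y)-J_i(v,y_0)$ is $O(b)$. Thus, on $U\times\mathcal X$,
$$\psi=-\frac{k_i}{\gamma_ia_i}f_i(z_i)\big(J_i(v,y)-J_i(v,y_0)\big)+\psi_1,$$
where $\psi_1$ is centered and $|\psi_1|\le Cb$. Use (1) if $\tau\ge\vartheta$, and the trivial bound otherwise, to obtain
$$|P_\tau\psi(v,y,z)|\le q(z):=\frac{k_i\omega}{\gamma_ia_i}|p_i(z_i)|+Cb\min\big\{1,e^{-\tau/(2\vartheta)}(1+|z|)\big\}. \tag{14}$$
The function $q$ does not depend on the strategy. It satisfies $q\le C/a$ and $\mu(q)\le k_i\lambda_i\omega+Cbe^{-\tau/(2\vartheta)}$.

On $[t_0-\tau,t_0+1]$, let $Y$ be $u_{\mathcal O}$ stopped when $(u_{\mathcal O},x_{\mathcal D})$ first lies outside $U\times\mathcal X$. This process is adapted and $(C/a)$-Lipschitz. Let $\tilde x(s)$ be the projection of $x_{\mathcal D}(s)$ onto $\mathcal X$. On $\Omega_0$, neither modification has any effect. Apply Lemma 8 three times, with $B,B'\le C/a$:

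- case (a) to $\varphi(\cdot,y_0,\cdot)$;
- case (b) to $\psi(\cdot,\tilde x(s),\cdot)$, which is allowed because the strategy is $\tau$-admissible;
- case (a) to $q-\mu(q)$, on the interval shifted by $\tau$.

Together with (14), these show that on $\Omega_0$, outside an event of probability $Ce^{-cr^2/\nu}$,
$$\Big|\int_{t_0}^t\varphi(u_{\mathcal O},x_{\mathcal D},\eta_{\mathcal O})\,ds\Big|\le\mu(q)+r\qquad\text{for }t\in[t_0,t_0+1].$$
This proves (7). Under the hypothesis of item 2 we have $\tau/\vartheta\to\infty$, and $\lambda_i\to0$ by Lemma 2. Item 2 follows.

For item 3, take $r=\nu^{1/4}$ and $t=t_0+1$. Eventually $\Omega_0$ is not contained in the exceptional event, so (7) holds for some outcome in $\Omega_0$. Its left side is then $k_i|\nabla_iJ_i(x^*)|+o(1)$. Moreover,
$$\omega\le b\Big(\sum_{d\in\mathcal D}|\nabla_dJ_i(x^*)|+o(1)\Big),$$
and the other terms on the right of (7) tend to zero. This gives (8). ∎

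### 4.6. Proofs of the corollaries

*Proof of Corollary 6.* By Lemma 2, the stated condition is equivalent to $\lambda_j\to\infty$ for all victims, and hence to $\beta\to0$. If it holds, then $\tau\to0$ by Lemma 9, and we apply Theorem 4 with $\zeta_0=\zeta^*$ and $r=\nu^{1/4}$. Conversely, suppose such strategies exist. Since $|x_{\mathcal O}-u_{\mathcal O}|\le Ca$, they keep $(u_{\mathcal O},x_{\mathcal D})$ in sets $U\times\mathcal X$ shrinking to $u^*$, with probability tending to one. As $b\to0$, (8) with $t_0=\tau$ forces $\lambda_j\to\infty$. ∎

*Proof of Corollary 7.* Rescale time by $\alpha_\ell^5$. Stage $\ell$ becomes one unit window of (3), with $(\vartheta,\tau)$ replaced by $\alpha_\ell^5(\vartheta,\tau)$. Their ratio is unchanged, so $\beta\le C\alpha_\ell$ and $\nu\le C\alpha_\ell^3$.

Lemma 10 uses the earlier path only through its adaptedness and its $(C/a)$-Lipschitz bound during the preceding two latencies. That bound holds because $\alpha_{\ell-1}\le2\alpha_\ell$ and, for large $\ell_0$, every stage is longer than $2\tau$. Apply the lemma with $r=\alpha_\ell$. The failure probabilities sum to at most $\sum_\ell Ce^{-c/\alpha_\ell}\le Ce^{-c\ell_0}$.

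On the complementary event, (10) holds in every rescaled window with $F$ in place of $F^\circ$ and $C\alpha_\ell$ in place of $r'$. The argument leading to (11), now centered at $\zeta^*$, keeps $\zeta$ in $\mathcal Q$. It gives $\zeta(t)\to\zeta^*$ because $\alpha_\ell\to0$. All amplitudes vanish, so $x(t)\to u^*$ and the costs converge. ∎

**Remark 12.** The constant in (8) is attained. Consider one deceiver $d$ and one victim $i$ with $\nabla_iJ_i(u^*)\neq0$. Since $F^u_i(\zeta^*)=0$, the right side of (8) at $x^*=u^*$ equals $|\delta^*|$. Take $g_i=\operatorname{sgn}p_i$, so that $\beta_i=1/\lambda_i$. Let the amplitudes be comparable, with $\beta\to0$, $\tau/\vartheta\to\infty$ and $\nu=o(\beta^2)$. Then $a=o(\beta_i)$. Apply (4) with $\zeta_0=\zeta^\circ$ and with $r=o(\beta)$ such that $r^2/\nu\to\infty$. With probability tending to one, $x_d$ stays within $b=(|\delta^*|+o(1))/\lambda_i$ of $u_d^\circ$ on $[0,\tau+1]$. In this regime, no strategy has an asymptotically smaller swing than binary replay.

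**Remark 13.** Tang et al. (2025) take $\tau=0$ and fix the amplitudes before $\varepsilon$. That order is covered too. The point $\zeta^\circ$ is a zero of $F^\circ$ for every $\varepsilon$, and for small $\beta$ both Hurwitz conditions persist for $F^\circ$. Thus $DF^\circ(\zeta^\circ)$ is Hurwitz for all small $\varepsilon$. Section 4.3 then applies with $(F^\circ,\zeta^\circ)$ in place of $(F,\zeta^*)$, with constants that may depend on the amplitudes.

Their almost sure statement also follows when $\eta(t)=Z(t/\vartheta)$ for a fixed process $Z$. Along $\vartheta=1/\ell$, it follows from (4) and the Borel–Cantelli lemma. For intermediate values of $\vartheta$, Gronwall's inequality in the time $t/\vartheta$ shows that the truncated paths differ by $O(1/\ell)$ on bounded intervals.

## 5. Numerical Example

We evaluate the formulas for the game of Tang et al. (2025):
$$J_1=\tfrac12(3x_1^2+2x_1x_2+5x_2^2)+4x_1+2x_2,\qquad J_2=\tfrac12(7x_1^2+4x_1x_2+4x_2^2)+x_1+6x_2 .$$
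Player 2 deceives player 1 with the attainable reference $J_2^{\rm ref}=-2$. This gives $u^*\approx(-0.638,-1.181)$ and $\delta^*\approx0.199$.

Let $f_1=g_1=\operatorname{sgn}$, so that $m_1=\gamma_1=1$. The Gaussian arcsine formula gives
$$\lambda_1=\frac{2}{\pi a_1}\arcsin\big(e^{-\tau/\vartheta_1}\big).$$
For $a_1=0.01$, the critical latency is $\tau_1^*\approx4.6\,\vartheta_1$. The table lists values computed from this formula, not from simulation.

| $\tau/\vartheta_1$ | $0$ | $1$ | $3$ | $\log 100$ | $7$ |
|---|---|---|---|---|---|
| Predictability $\lambda_1$ | $100$ | $24.0$ | $3.17$ | $0.64$ | $0.058$ |
| Replay amplitude $\delta^*/\lambda_1$ | $0.002$ | $0.008$ | $0.063$ | $0.31$ | $3.4$ |

At three correlation times, the received signal has correlation about $0.03$ with the current probe, yet the replay is still small. Near $\tau_1^*$ it becomes comparable to the shift of the equilibrium from the Nash point $(-1,-1)$.

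The victim can lower the threshold without changing its amplitude or time constant. The probe $f_1(z)=\operatorname{sgn}(z)\operatorname{sgn}(z^2-2\log2)$ also has $\gamma_1=1$, while
$$\mu(zf_1)=0,\qquad \mu\big((z^3-3z)f_1\big)=\frac{4\log2}{\sqrt{2\pi}}\neq0 .$$
Its Hermite rank is three, so the critical latency drops to about $1.5\,\vartheta_1$.

## 6. Conclusion

For $C^2$ games with attainable references and Ornstein–Uhlenbeck probing, stochastic deception does not need real-time measurements. In the limit of small comparable amplitudes with $\vartheta/a^2\to0$, it tolerates latencies below $(\vartheta_j/m_j)\log(1/a_j)$ with no loss in the exponential order of its lifetime. Beyond that threshold, no bounded strategy biases an oblivious victim's gradient. Inside the critical window we have bounded the bias and excluded vanishing swings, but we have not described all outcomes reachable with swings of order one. That question, unbounded strategies, and other probing processes remain open.
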